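# ADAM ON CONVEX LOSSES: THE PRICE OF CONFIDENCE WITHOUT CLIPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whether Adam can do without gradient clipping is a question about its rare bad runs. Under bounded noise variance, Anonymous (2026) shows that normalization and forgetting suffice when the goal is a small gradient. We show that they do not suffice when the goal is a small loss, and we determine the shortfall. Consider smooth convex objectives in fixed dimension, fixed momentum and offset, and failure probability $T^{-u}$ for a large constant $u$. Clipped SGD attains excess loss $\widetilde{\mathcal O}(T^{-1/2})$. The optimal exponent for Adam is exactly $3/7$. The lower bound covers every deterministic learning rate schedule, constant or increasing second moment memory, bias correction, and every rule for computing an output from the run. With a constant second moment coefficient, reaching this exponent requires learning rate warm-up. The optimal exponent is $1/3$ without warm-up, $2/5$ with linear warm-up, and $3/7$ with quadratic warm-up. The obstruction is that one outlier displaces and freezes a coordinate, while the other coordinates move far from the minimizer. The matching upper bounds combine a proximal description of Adam with a packing argument on sublevel sets.

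## 1 INTRODUCTION

A stochastic optimizer is usually run once, so its guarantee should hold outside an event of very small probability. When the noise has only a bounded variance, the standard route to such a guarantee is clipping. On smooth convex objectives, clipped SGD has excess loss $T^{-1/2}\operatorname{polylog}(T/\delta)$ with probability $1-\delta$ (Gorbunov et al., 2020; Sadiev et al., 2023; Nguyen et al., 2023).

Adam (Kingma & Ba, 2015) has its own defense against outliers, because a large gradient enlarges its own denominator. Jin et al. (2026a) use this to separate Adam from SGD. With second moment memory of order $T$, the dependence on $1/\delta$ is still polynomial (Chezhegov et al., 2025; Jin et al., 2026b). Anonymous (2026) removes this dependence by shortening the memory to order $\sqrt T$, which gives an average squared gradient of order $\operatorname{polylog}(1/\delta)/\sqrt T$. The earlier negative results thus appear to reflect one choice of memory, and properly tuned Adam appears not to need clipping.

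That conclusion concerns stationarity. A run that has been driven far from the minimizer can have a small gradient and a large loss. This leads to our question:

*Can any tuning of its memory and learning rate make Adam minimize a convex loss as reliably as clipped SGD?*

The answer is no, and the gap is polynomial in $T$.

The difficulty for a lower bound is that forgetting does repair the denominator after an outlier. We show that it does not repair the position. While one coordinate is frozen, the others descend along a narrow valley, and the return trip is slow. The difficulty for an upper bound is that Adam's metric is renewed polynomially many times during a run, and the usual distance argument loses a constant factor at each renewal. We compare function values across renewals and use convexity to limit the number of scales at which the distance can grow quickly.

**Contribution.** Fix the momentum, initialization, offset, and noise level. Let $d\ge5$, and require failure probability $T^{-u}$ for a fixed $u>6$. Optimize over constant $\beta_2\ge\beta_1$, over all output rules, and over all learning rates that grow no faster than $t^q$. We prove that the best worst-case excess loss is

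$$T^{-r(q)+o(1)},\qquad r(q)=\min\left\{\frac{q+1}{2q+3},\ \frac37\right\}.\tag{1}$$

Unrestricted learning rates do not improve on $3/7$. Increasing memory does not improve it either, once $d$ and $u$ are large enough. Equation (1) also gives a polynomial benefit of warm-up under ordinary smoothness and bounded variance.

## 2 PRELIMINARIES

We minimize $f:\mathbb R^d\to\mathbb R$ from a deterministic point $\mathbf x_0$. The history before query $t$ is $\mathscr F_{t-1}$, and the query returns $g_t=\nabla f(\mathbf x_t)+\xi_t$.

### 2.1 Adaptive moment estimation (Adam)

We use the recursion of Anonymous (2026) and allow deterministic schedules. All operations are coordinatewise.

**Algorithm 1 (Adam).** Fix $\beta_1\in[0,1)$, $v>0$, and $\epsilon>0$. Set $M_{-1}=0$ and $V_{-1}=v\mathbf 1$. For $t=0,\dots,T-1$,

$$M_t=\beta_1M_{t-1}+(1-\beta_1)g_t,\qquad V_t=\beta_{2,t}V_{t-1}+(1-\beta_{2,t})g_t^{\odot2},$$

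$$\mathbf x_{t+1}=\mathbf x_t-\gamma_t\frac{M_t}{\sqrt{V_t}+\epsilon}.$$

Write $\Gamma_t=\sum_{s<t}\gamma_s$. A schedule may depend on $T$. It is *admissible* if $\gamma_t\ge0$, the coefficients $\beta_{2,t}\in[0,1)$ are nondecreasing, and

$$\beta_{2,1}\cdots\beta_{2,k}\ge\frac{\beta_1^k}{k+1}\qquad(1\le k<T).\tag{2}$$

This includes every constant $\beta_2\ge\beta_1$ and the running average $\beta_{2,t}=t/(t+1)$. It also includes bias-corrected Adam with $\beta_2\ge\beta_1$. There $1-\beta_{2,t}=(1-\beta_2)/(1-\beta_2^{t+1})$, and the first moment correction is absorbed into $\gamma_t$.

The learning rate has *warm-up degree at most $q$* if $\gamma_t/(t+1)^q$ is nonincreasing. Degree zero covers all constant and decaying rates. Degree one covers a linear ramp followed by any decay.

### 2.2 Technical assumptions

**Assumption 1 (Convexity and initial distance).** The objective is convex and has a minimizer $\mathbf x_\star$ with $\|\mathbf x_0-\mathbf x_\star\|\le1$. Write $f_\star=f(\mathbf x_\star)$.

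**Assumption 2 (Lipschitz gradient).** The gradient $\nabla f$ is $1$-Lipschitz.

The two unit constants only fix the scales of $\mathbf x$ and $f$.

**Assumption 3 (Conditional variance).** For a fixed $\sigma>0$, $\mathbb E[\xi_t\mid\mathscr F_{t-1}]=0$ and $\mathbb E[\|\xi_t\|^2\mid\mathscr F_{t-1}]\le\sigma^2$.

**Excess loss and asymptotic notation.** An *instance* is an objective, initial point, and oracle satisfying these assumptions. An *output rule* computes a point $\hat{\mathbf x}$ from the iterates and observed gradients, possibly with extra randomness. The criterion is $f(\hat{\mathbf x})-f_\star$. The parameters $d,\sigma,\beta_1,v,\epsilon$ stay fixed as $T\to\infty$.

## 3 MAIN RESULTS

### 3.1 Why forgetting does not repair the loss

A scale calculation explains the exponents. Let $\alpha$ be the target loss and $m=1/(1-\beta_2)$ the memory.

**The memory and learning rate cannot be small.** Normalization suppresses observations larger than $\sqrt m$. Such observations can carry a mean of order $m^{-1/2}$, so following a slope of size $\alpha$ requires $m\gtrsim\alpha^{-2}$. Crossing a unit distance on that slope requires $\Gamma_T\gtrsim1/\alpha$. Hence the learning rate must reach $\gamma\gtrsim1/(\alpha T)$.

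**An outlier moves the other coordinates.** One outlier displaces a coordinate by $\gamma\sqrt m$. This can raise the loss to $\gamma^2m$, and it freezes that coordinate for $m$ steps. During those steps another coordinate can use the added height to travel a distance $\sqrt{\gamma^2m\cdot\gamma m}$. Keeping this distance bounded requires

$$\gamma^3m^2\lesssim1,\qquad\text{and therefore}\qquad T\gtrsim\alpha^{-7/3}.$$

**An early outlier is more harmful.** At the start the loss is already of order one, so the same mechanism requires $\Gamma_m\lesssim1$. With warm-up degree $q$, this becomes $(m/T)^{q+1}\lesssim\alpha$, or $T\gtrsim\alpha^{-(2q+3)/(q+1)}$.

### 3.2 Lower bounds for Adam

**Theorem 1 (Barrier for all schedules, informal).** *For every $\eta>0$ there are $d$ and $u$ with the following property. For all large $T$, every admissible schedule, and every output rule, some instance in dimension $d$ satisfies*

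$$\mathbb P\left\{f(\hat{\mathbf x})-f_\star\ge T^{-3/7-\eta}\right\}>T^{-u}.$$

*For constant $\beta_2$, one may take $d=5$ and any $u>2$.*

In particular, no tuning gives excess loss $T^{-\rho}\operatorname{polylog}(T/\delta)$ in every fixed dimension with $\rho>3/7$. This holds even if the tuning depends on $\delta$.

**Theorem 2 (Barrier under limited warm-up, informal).** *Let $0\le q\le2$, $\eta>0$, and $u>2q+2$. For constant $\beta_2$ and warm-up degree at most $q$, the conclusion of Theorem 1 holds in dimension five with $T^{-r(q)-\eta}$ in place of $T^{-3/7-\eta}$.*

In both theorems the noise is additive and independent across steps and coordinates. Its law depends on the step but not on the trajectory.

### 3.3 Convergence rate with warm-up

**Theorem 3 (Matching rate, informal).** *Let $0\le q\le2$, and choose*

$$m=\lceil T^{2r(q)}\rceil,\qquad\beta_2=1-\frac1m,\qquad\gamma_t=\frac{(1+t/m)^q}{m\log^2T}.\tag{3}$$

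*For every fixed $d$ and $u$, the weighted average $\bar{\mathbf x}=\Gamma_T^{-1}\sum_{t<T}\gamma_t\mathbf x_t$ satisfies $f(\bar{\mathbf x})-f_\star\le T^{-r(q)+o(1)}$ with probability at least $1-T^{-u}$.*

The tuning does not depend on $u$, and the ramp may stop at any fixed fraction of the horizon. The theorem needs no projection, bounded gradients, or bounded sublevel sets. Theorems 1 to 3 give (1). Their formal versions are in Section B.2.

### 3.4 Comparison of confidence dependence

At failure probability $T^{-u}$, with $u>6$ and $d\ge5$, the rates are as follows. Each Adam row is optimal over constant $\beta_2\ge\beta_1$ and all output rules.

| Method | Excess loss, up to $T^{o(1)}$ |
|---|---|
| Adam without warm-up | $T^{-1/3}$ |
| Adam with at most linear warm-up | $T^{-2/5}$ |
| Adam with at most quadratic warm-up | $T^{-3/7}$ |
| Adam with any learning rate schedule | $T^{-3/7}$ |
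| Clipped SGD (Sadiev et al., 2023) | $T^{-1/2}$ |

For stationarity at the same confidence, Anonymous (2026) loses only a factor $\log^2T$ from the optimal rate. Whether normalization can replace clipping therefore depends on the criterion.

## 4 PROOF SKETCH

**Step 1 (Holding the loss).** A coordinate at distance $R$ on a slope of order $\alpha/R$ carries loss $\alpha$. Skewed noise prevents its return as long as the memory is well below $R^2/\alpha^2$ (Lemma B.1).

**Step 2 (Launching a new coordinate).** To bring that coordinate back, the schedule must use a longer memory with a total learning rate of order $1/\alpha$. One outlier in this period sends a fresh coordinate farther out (Lemma B.2). If $\alpha\ll T^{-3/7}$, the fresh coordinate can be held against the longer memory. A bounded number of launches covers the run. A hidden coordinate then defeats every output rule (Lemma B.3).

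**Step 3 (Reduction to a predictable metric).** For the upper bound, split time into blocks of length $m$. Adam equals preconditioned SGD with truncated noise, up to a perturbation of small total length (Lemma B.4). Smooth descent then bounds the effect of a block regardless of the size of its outliers (Lemma B.5). This is where $\gamma^3m^2\lesssim1$ enters.

**Step 4 (Blocks as proximal steps).** That bound is too weak to sum over all blocks. A distance estimate shows that a typical block behaves like a proximal step. The distortion in this comparison has a bounded second moment (Lemmas B.6 and B.7).

**Step 5 (Packing).** The distance to the minimizer can grow quickly only when an iterate is far from a lower sublevel set. By convexity, such iterates at different scales are separated after rescaling to the unit ball. There are few such scales, so the total growth is $T^{o(1)}$ (Lemma B.8).

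## 5 RELATED WORK

The closest positive result is Anonymous (2026), which identifies the memory length as the parameter controlling confidence. The closest negative result is that of Chezhegov et al. (2025), who prove polynomial confidence dependence on a convex problem for Adam with $\beta_2=1-1/T$. Jin et al. (2026b) prove a stationarity obstruction at the same memory. These obstructions leave shorter memory open, which Theorem 1 covers. Appendix A discusses further work and the origins of our tools.

## 6 CONCLUSION

At high confidence, unclipped Adam minimizes smooth convex losses with optimal exponent $3/7$. With constant $\beta_2$, quadratic warm-up is the least polynomial degree that attains it.

The results are asymptotic and worst-case. The hard instances depend on the horizon and schedule, and they have unbounded sublevel sets. The upper bound covers every polynomially small failure probability, but it is not a polylogarithmic bound for all $\delta$. Its constants grow rapidly with $d$ and $1/\epsilon$. Offsets or momenta that vary with $T$, and schedules that react to the data, are not covered.

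## REPRODUCIBILITY STATEMENT

Appendix B proves all three theorems. The calculation in Section 3.1 is motivation and is not used in the proofs.

## A EXTENDED RELATED WORK

### A.1 Lower bounds for adaptive methods

Skewed noise that sends Adam uphill goes back to Reddi et al. (2018) and is also used by Kim & Fan (2026). Kim (2026) quantifies the slowdown caused by stored outliers. Jin et al. (2026c) use shocks that displace an iterate and delay its return, in scalar stationarity bounds with memory $T$. We use these mechanisms and add the transfer to a second coordinate and the sequence of launches. Ou & Wang (2026) study high-probability guarantees and lower bounds for convex AdaGrad. Hiding a coordinate behind a maximum is a classical device (Nemirovski & Yudin, 1983).

### A.2 Warm-up

Earlier explanations of warm-up involve the variance of the early denominator (Liu et al., 2020), the size of early updates (Ma & Yarats, 2021), or curvature that decreases with the loss (Alimisis et al., 2025). Our separation comes from an early outlier and holds with a uniform curvature bound.

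### A.3 Tools in the upper bound

The auxiliary momentum sequence is standard and appears in Anonymous (2026). The noise decomposition follows analyses of clipping (Gorbunov et al., 2020). The weights $2/(j+2)$ come from the Frank–Wolfe analysis (Jaggi, 2013). The packing argument is in the spirit of length bounds for steepest descent curves (Manselli & Pucci, 1991).

## B PROOFS OF LEMMAS AND THEOREMS

### B.1 Proof framework

Sections B.3 and B.4 prove the lower bounds. Sections B.5 to B.7 prove the upper bound. Throughout, $\ell=\log T$ and $T$ is sufficiently large. The positive constants $c,C$ and the threshold on $T$ depend only on the parameters fixed in the theorem. They do not depend on the instance or, in the lower bounds, on the schedule.

A nonnegative function with an $L$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2Lf$, as one gradient step shows. Consequently $\sqrt f$ is $\sqrt{L/2}$-Lipschitz.

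### B.2 Formal statements

Fix $\beta_1\in[0,1)$ and $v,\epsilon,\sigma>0$.

**Theorem B.1 (All schedules).** *Fix $0<\eta<1/14$ and $J=\lceil1/(42\eta)\rceil$. For all large $T$, every admissible schedule, and every output rule, some instance in dimension $2J+3$ satisfies*

$$\mathbb P\left\{f(\hat{\mathbf x})-f_\star\ge\tfrac18T^{-3/7-\eta}\right\}\ge cT^{-2J}.$$

*If $\beta_{2,t}$ is constant in $t$, the conclusion holds with $J=1$.*

**Theorem B.2 (Limited warm-up).** *Fix $0\le q\le2$ and $0<\eta<1/14$. For all large $T$, every admissible schedule with constant $\beta_2$ and warm-up degree at most $q$, and every output rule, some instance in dimension five satisfies*

$$\mathbb P\left\{f(\hat{\mathbf x})-f_\star\ge\tfrac18T^{-r(q)-\eta}\right\}\ge cT^{-2q-2}.$$

Unused coordinates extend both theorems to larger dimensions.

**Theorem B.3 (Upper bound).** *Fix $d\ge1$, $0\le q\le2$, and $u>0$. Take $m$ and $\beta_2$ from (3). Let $\gamma_t$ be nondecreasing and within fixed constant factors of the rate in (3). For all large $T$ and every instance, with probability at least $1-T^{-u}$,*

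$$f(\bar{\mathbf x})-f_\star\le\frac1{\Gamma_T}\sum_{t<T}\gamma_t\bigl(f(\mathbf x_t)-f_\star\bigr)\le T^{-r(q)}\exp\bigl(C\ell^{d/(d+1)}\bigr).$$

### B.3 Components of the hard instances

Fix an admissible schedule and a level $\alpha\in[T^{-1/2},T^{-1/3}]$. Each coordinate will have noise variance at most $\varsigma^2=\min\{1,\sigma^2/d\}$. Define the nondecreasing memory

$$m_t=\min\{T,(1-\beta_{2,t})^{-1}\}.$$

Let $T'$ be the first $t<T$ with $\gamma_t\ge T^{1/4}$, or $T$ if there is none. Then $\Gamma_{T'}\le T^{5/4}$.

Let $H$ be the convex function equal to $0$ for $z\le0$, to $z^2/2$ on $[0,1]$, and to $z-1/2$ for $z\ge1$. For $R\ge1/2$, put

$$\psi_R(y)=8\alpha H(y/R),\qquad G_R=\frac{8\alpha}R,\qquad\mu(R)=\frac{R^2}{\alpha^2\ell^4}.$$

Then $0\le\psi_R'\le G_R$, and $\psi_R(y)\ge\alpha$ whenever $y\ge R/2$.

The *skewed noise* with parameter $G$ equals $\varsigma^2/(2G)$ with probability $4G^2/(4G^2+\varsigma^2)$, and equals $-2G$ otherwise. It has mean zero and variance $\varsigma^2$. We call the first outcome an outlier.

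**Lemma B.1 (Holding).** *There is a constant $c_0\in(0,1]$ with the following property. Let $R\ge1/2$, and let $y$ be a coordinate whose partial derivative lies in $[-1,G_R]$ everywhere. Condition on a history before a deterministic time $t_1\le T$ in which $y_{t_1}\ge R$ and all observations in this coordinate lie in $[-1,0]$.*

*Let $t_2$ be the first $t\in[t_1,T)$ with $m_t>\mu(R)$, or $T$ if there is none. Give the coordinate independent skewed noise with parameter $G_R$ on $[t_1,t_2)$, and no noise afterwards. With conditional probability at least $1/2$,*

$$y_t\ge R/2\quad\text{for all }t\in[t_1,T']\text{ with }\Gamma_t-\Gamma_{t_2}\le c_0/\alpha.$$

*If $\mu(R)\ge T$, the conclusion holds for all $t\in[t_1,T]$.*

*Proof.* Write $G=G_R$ and $\mu=\mu(R)$, so $G^2\mu=64/\ell^4$. We suppress the coordinate index.

If $\mu\ge T$, then $t_2=T$, and an outlier occurs with probability at most $CTG^2=o(1)$. Without outliers all observations are nonpositive, so $y_t$ never decreases.

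Suppose $\mu<T$. Then $1-\beta_{2,s}\ge1/\mu$ on $[t_1,t_2)$. For an outlier at time $s\le t$, monotonicity and (2) give

$$V_t\ge\frac{\beta_1^{t-s}g_s^2}{\mu(t-s+1)}.$$

The total contribution of outliers to $M_t/(\sqrt{V_t}+\epsilon)$ is therefore at most

$$O_t=\sqrt\mu\sum_{\text{outliers }s\le t}\beta_1^{(t-s)/2}\sqrt{t-s+1},\qquad\text{where}\quad\mathbb EO_t\le CG^2\sqrt\mu\le CG/\ell^2.$$

The other observations contribute at most $0$ to $M_t$ when $t<t_2$, and at most $G$ when $t\ge t_2$.

Call $t\in[t_1,t_2)$ clean if the last $\lceil2\mu\ell\rceil$ steps, including $t$, contain no outlier. A step fails to be clean with probability at most $C/\ell^3$. Every observation has magnitude at most $T$. At a clean step, outliers have total weight at most $T^{-2}$ in $V_t$, so $V_t\le C$. The current observation is also at most $-G$. Thus, for a constant $c_*>0$,

$$y_{t+1}-y_t\ge\gamma_t\begin{cases}c_*G-X_t,&t_1\le t<t_2,\\-G/\epsilon-X_t,&t\ge t_2,\end{cases}$$

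where $X_t=O_t+c_*G\,\mathbf 1\{t<t_2\text{ and }t\text{ is not clean}\}$ satisfies $\mathbb EX_t\le CG/\ell^2$.

Since $\Gamma_{T'}\le T^{5/4}$,

$$\mathbb E\sum_{t_1\le t<T'}\frac{\gamma_tX_t}{1+\Gamma_{t+1}-\Gamma_{t_1}}\le\frac{CG}{\ell^2}\log(1+\Gamma_{T'})\le\frac{CG}\ell.$$

By Markov's inequality, this sum is at most $c_*G$ with probability $1-o(1)$. On that event, $\sum_{t_1\le s<t}\gamma_sX_s\le c_*G(1+\Gamma_t-\Gamma_{t_1})$ for every $t\in[t_1,T']$. Hence

$$y_t\ge R-c_*G-(c_*+1/\epsilon)\,G\,(\Gamma_t-\Gamma_{t_2})_+.$$

As $G\le16\alpha$, a sufficiently small $c_0$ makes the right side at least $R-1/4\ge R/2$. □

**Lemma B.2 (Launch).** *There are constants $c_1>0$ and $c_2\in(0,1/4]$ with the following property. Take a step $t_0$, an integer $n\in[2,m_{t_0}]$, and numbers $A\ge T$, $h$, and $a$ such that*

$$0<h\le\gamma_{t_0}A,\qquad\sqrt{128\alpha}\le a\le c_2,\qquad R:=a\sqrt{c_1h}\ge1.$$

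*Run Adam on*

$$\phi(x,y)=\frac{a^2}8H\left(\frac xa-\frac yR\right)+\psi_R(y)$$

*in either of two settings:*

1. *The initial point is $(0,0)$, $a\le c_2\gamma_{t_0}\sqrt n$, and $t_*=t_0+1$.*
2. *The initial point is $(1/2,0)$, and $t_*=t_0=0$.*

*Suppose the only noise is the value $-A$ in coordinate $x$ at step $t_0$. Suppose also that $\Gamma_{t_e}-\Gamma_{t_*}\ge h$ for some $t_e\le\min\{T,t_0+n\}$. Then $y$ first reaches $[R,\infty)$ at a time $t_1\le t_e$. All earlier observations in coordinate $y$ lie in $[-1,0]$, and $\phi(x_t,y_t)\ge\alpha$ on $[t_*,t_1)$.*

*Proof.* Everywhere, $0\le\partial_x\phi\le a/8$ and $-1\le\partial_y\phi\le G_R$. In the first setting the gradient vanishes through step $t_0$. In the region $x\ge2a$, $y\le R$, we have

$$\phi\ge\frac{a^2}{16}\ge\alpha,\qquad\partial_y\phi\le-\frac{a^2}{8R}+\frac{8\alpha}R\le-\frac{a^2}{16R}.$$

Put $c_1=(1-\beta_1)/(16(\epsilon+1+\sqrt v))$. If the iterates on $[t_*,t)$ lie in this region, then

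$$y_t\ge\frac{c_1a^2}R(\Gamma_t-\Gamma_{t_*})=\frac Rh(\Gamma_t-\Gamma_{t_*}).\tag{B.1}$$

If also $y_t<R$, it follows that $\Gamma_t-\Gamma_{t_*}<h$ and $t<t_e$. By induction, it suffices to show that $x_t\ge2a$ in this situation. This is immediate at $t=0$ in the second setting, so assume $t>t_0$.

Let $K=\epsilon+A\sqrt{1-\beta_{2,t_0}}$. The denominator of coordinate $x$ is at most $(1+\sqrt v/\epsilon)K$ at step $t_0$. It is at least $K/4$ on $[t_0,t_0+n)$, because $\beta_{2,s}\ge1-1/n$ there.

Split the numerator into the contributions of the noise and of the true gradients. The first is always nonpositive, and the second is at most $a/8$. With $c_3=(1-\beta_1)/(1+\sqrt v/\epsilon)$, we obtain

$$x_t-x_{t_0}\ge\frac{c_3\gamma_{t_0}A-(a/2)(\gamma_{t_0}+h)}K\ge(c_3-a)\frac{\gamma_{t_0}A}K.$$

Moreover, $A/K\ge\sqrt n/(1+\epsilon)$. Taking $c_2=c_3/(4(1+\epsilon))$ gives $x_t\ge x_{t_0}+2c_2\gamma_{t_0}\sqrt n$. This is at least $2a$ in both settings. □

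To realize a launch, let the noise in $x$ at step $t_0$ equal $\pm A$ with probability $\varsigma^2/(2A^2)$ each, and zero otherwise. On the outcome $-A$, the time $t_1$ is a deterministic number. We can therefore schedule the noise of Lemma B.1 in coordinate $y$ from time $t_1$ in advance.

The functions $\phi$ and $\psi_R$ are convex and nonnegative, and they vanish at the origin. For large $T$, their gradients are $(1/5)$-Lipschitz.

**Lemma B.3 (Hidden coordinate).** *Let $F\ge0$ be convex with a $(1/5)$-Lipschitz gradient and $F(0)=0$, and let $\|\mathbf x_0\|\le1/2$. Fix additive noise satisfying Assumption 3 whose law does not depend on the trajectory. Suppose Adam satisfies $\min_{t\le T}F(\mathbf x_t)\ge\alpha$ with probability at least $p$. Then, for every output rule, some instance with one more coordinate has excess loss at least $\alpha/8$ with probability at least $p/2$.*

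*Proof.* For $a,b\ge0$, define $S(a,b)=a+(b-a)_+^2/(2b)$, with $S(a,0)=a$. This function is convex by the perspective construction. It is nondecreasing in both arguments, and $b/2\le S(a,b)\le a+b$. For $\omega=\pm1/2$, put

$$f_\omega(\mathbf x,w)=S\bigl(F(\mathbf x),\alpha(w-\omega)^2\bigr).$$

Start at $(\mathbf x_0,0)$, with no noise in $w$. The function $f_\omega$ is convex and vanishes at $(0,\omega)$, so Assumption 1 holds.

Write $z=w-\omega$. Outside the open set $\{F<\alpha z^2\}$, the gradient is $(\nabla F,0)$. Inside it, with $\vartheta=F/(\alpha z^2)$,

$$\nabla f_\omega-(\nabla F,0)=\bigl((\vartheta-1)\nabla F,\ \alpha z(1-\vartheta^2)\bigr).$$

This difference tends to zero at the boundary. With $L=1/5$, inside the set we have

$$\|\nabla F\|\le\sqrt{2L\alpha}\,|z|,\qquad\|\nabla\vartheta\|\le\frac{\sqrt{2L/\alpha}+2}{|z|}.$$

The difference is therefore Lipschitz with constant $3L+\mathcal O(\sqrt\alpha)$. Since $4L+\mathcal O(\sqrt\alpha)\le1$, Assumption 2 holds.

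Use the same noise and output randomness for both signs. On the given event, both runs equal the run on $F$ with $w_t=0$, so they produce the same output. Its last coordinate is at distance at least $1/2$ from one value of $\omega$. For that value the loss is at least $\alpha/8$. One sign accounts for at least half of the probability. □

### B.4 Completion of the lower bounds

We build $F$ as a sum of components on disjoint coordinates, with independent noises. Adam treats these components independently. A component *covers* a time if its value is at least $\alpha$ then. By Lemma B.3, it suffices to cover $[0,T]$ with the required probability. Both proofs use two common components.

*Times after $T'$.* If $T'<T$, take $\psi_R$ with $R=\alpha\sqrt T\ell^2$, started at zero. Give it noise $\pm\varsigma$ at step $T'$. With probability $1/2$, it jumps to at least $cT^{1/4}\ge R$. Since $\mu(R)=T$, Lemma B.1 shows that it covers $(T',T]$ with overall probability at least $1/4$.

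*The initial holder.* Take $\psi_{1/2}$ started at $1/2$, and apply Lemma B.1 with $t_1=0$.

**Proof of Theorem B.1.** Put $\alpha=T^{-3/7-\eta}$. Begin with the initial holder and add components recursively. Let $R$ and $t_2$ belong to the latest application of Lemma B.1.

If $\Gamma_{T'}-\Gamma_{t_2}\le c_0/\alpha$, then $[0,T']$ is covered and we stop. Otherwise, let $t_3\le T'$ be the first time with $\Gamma_{t_3}-\Gamma_{t_2}>c_0/\alpha$. The existing components cover $[0,t_3)$. Set

$$n=\lfloor m_{t_2}\rfloor,\qquad h=\frac{c_0n}{6\alpha T}.$$

Since $m_{t_2}>\mu(R)\ge\mu(1/2)$, we have $n\ge c\alpha^{-2}\ell^{-4}$. Consequently $h\ge T^{1/4}$.

Split $[t_2,t_3)$ into at most $2T/n$ windows of at most $n$ steps. One window has total learning rate at least $3h$. Let $t_0$ be its first step with $\gamma_{t_0}\ge h/n$. The earlier steps of the window contribute at most $h$, and $\gamma_{t_0}<T^{1/4}\le h$. The later steps therefore contribute at least $h$.

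Apply the first setting of Lemma B.2 with $A=T$ and $a=c_2h/\sqrt n$. The conditions $h\le\gamma_{t_0}A$ and $a\le c_2\gamma_{t_0}\sqrt n$ hold by the choice of $t_0$. We have $a\le c_2$ because $\alpha\ge T^{-1/2}$, and

$$a^2/\alpha\ge c\,\alpha^{-5}T^{-2}\ell^{-4}\ge128.$$

The new radius $R_+=a\sqrt{c_1h}$ satisfies

$$\mu(R_+)\ge\frac{cn^2}{\alpha^5T^3\ell^4}\ge\frac{cn}{\alpha^7T^3\ell^8}\ge T^{6\eta}m_{t_2}>T^{6\eta}\mu(R).\tag{B.2}$$

In particular, $R_+\ge1$. The new component begins to cover at time $t_0+1\le t_3$, so there is no gap. After its launch, apply Lemma B.1 with radius $R_+$ and repeat.

Since $\mu(1/2)\ge T^{6/7}$, at most $J$ launches give $\mu(R)\ge T$. Then $t_2=T$ and the recursion stops. If the memory is constant, (B.2) gives $t_2=T$ after one launch.

Each launch and subsequent holding succeeds with probability at least $cT^{-2}$. All components therefore succeed with probability at least $cT^{-2J}$. They use at most $2J+2$ coordinates, and Lemma B.3 completes the proof. □

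**Proof of Theorem B.2.** Put $\alpha=T^{-r(q)-\eta}$. If $m_0\le\mu(1/2)$ or $\Gamma_T\le c_0/\alpha$, the initial holder covers $[0,T']$.

Otherwise, discard that holder and put $n=\lfloor m_0\rfloor\ge c\alpha^{-2}\ell^{-4}$. Since $\gamma_t/(t+1)^q$ is nonincreasing and $q\le2$,

$$\Gamma_n\ge\frac13\left(\frac nT\right)^{q+1}\Gamma_T,\qquad\Gamma_T\le\gamma_0T^{q+1}.$$

We may thus use the second setting of Lemma B.2 with

$$A=T^{q+1},\qquad a=c_2,\qquad h=\frac{c_0}{3\alpha}\left(\frac nT\right)^{q+1}.$$

The resulting radius satisfies

$$\mu(R)\ge\frac{cn^{q+1}}{\alpha^3T^{q+1}\ell^4}\ge\frac{cn}{\alpha^{2q+3}T^{q+1}\ell^{12}}\ge T^{2\eta}m_0.$$

Hence $R\ge1$, and Lemma B.1 applies with $t_2=T$. This component covers $[0,T']$ with probability at least $cT^{-2q-2}$. Lemma B.3 completes the proof. □

### B.5 Local control of the Adam trajectory

We now use the tuning of Theorem B.3. Translate so that $\mathbf x_\star=0$ and $f_\star=0$. Until Section B.7, assume also that $\|\nabla f\|\le2$ everywhere.

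Let $N=\lceil T/m\rceil$, so $N\asymp T^{1/(2q+3)}$ and $N^{q+1}\asymp\sqrt m$. Block $n$ consists of the steps $[nm,(n+1)m)$. Extend the run through block $N+1$ with zero noise and learning rate $\gamma_{T-1}$. Define

$$h_n=\frac{(n+1)^q}{\ell^2},\qquad\nu_n=\frac{\ell h_n}{\sqrt m}.$$

Then $\gamma_t\asymp h_n/m$ on blocks $n$ and $n+1$, and

$$\Gamma_T\asymp Nh_N\asymp\frac{\sqrt m}{\ell^2},\qquad N\nu_N\le\frac C\ell,\qquad h_N\nu_N^2\le CN^{q-2}\le C.\tag{B.3}$$

The last inequality uses $q\le2$.

#### B.5.1 Concentration and reduction

We use two standard bounds, each valid with probability at least $1-\delta$.

- **Freedman (1975).** Suppose martingale differences are bounded by $B$ in magnitude, and their conditional variances sum to at most $S$. Then every partial sum has magnitude at most $\sqrt{2S\log(2/\delta)}+B\log(2/\delta)$.
- **Nonnegative sums.** If $X_j\in[0,B]$ is adapted, then $\sum X_j\le2\sum\mathbb E[X_j\mid\text{past}]+B\log(1/\delta)$. This follows from $e^x\le1+2x$ on $[0,1]$ and Markov's inequality.

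We make $\mathcal O(T^3)$ probabilistic estimates, each with failure probability at most $T^{-u-4}$. The remaining lemmas hold on their intersection, which has probability at least $1-T^{-u}$.

Decompose $\xi_t=\zeta_t+b_t+\xi_t^>$, where

$$\xi_t^>=\xi_t\mathbf 1\{\|\xi_t\|>\sqrt m\},\qquad b_t=-\mathbb E[\xi_t^>\mid\mathscr F_{t-1}].$$

Then $\|b_t\|\le\sigma^2/\sqrt m$. The vector $\zeta_t$ is conditionally centered, has norm at most $2\sqrt m$, and has conditional second moment at most $\sigma^2$.

Let $\widehat M_t$ be the first moment average of $\nabla f(\mathbf x_t)+\zeta_t$, started at zero. With $\kappa=\beta_1/(1-\beta_1)$, put

$$D_t=\operatorname{diag}(\sqrt{V_t}+\epsilon),\qquad Q_t=\gamma_tD_{t-1}^{-1},\qquad\mathbf y_t=\mathbf x_t-\kappa Q_t\widehat M_{t-1}.$$

Both $Q_t$ and $\mathbf y_t$ are $\mathscr F_{t-1}$-measurable, and $\mathbf y_0=\mathbf x_0$.

**Lemma B.4 (Predictable metric).** *The auxiliary trajectory satisfies*

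$$\mathbf y_{t+1}=\mathbf y_t-Q_t\bigl(\nabla f(\mathbf y_t)+\zeta_t\bigr)+\mathbf p_t,$$

*where, with sums over block $n$,*

$$\sum\|\mathbf p_t\|\le C\nu_n,\qquad\sum\|Q_t(\nabla f(\mathbf y_t)+\zeta_t)\|^2+\sum\|\mathbf x_t-\mathbf y_t\|^2\le C\nu_n^2.\tag{B.4}$$

*For each predictable sequence $\mathbf a_t$ used below, and every interval $I$ inside block $n$,*

$$\Bigl|\sum_{t\in I}\langle\mathbf a_t,Q_t\zeta_t\rangle\Bigr|\le C\nu_n\max_{t\in I}\|\mathbf a_t\|.\tag{B.5}$$

*Proof.* By the bound for nonnegative sums, each block contains at most $C\ell$ nonzero vectors $\xi_t^>$ and has $\sum\|\zeta_t\|^2\le Cm\ell$. Jensen's inequality and geometric summation give $\sum\|\widehat M_t\|^2\le Cm\ell$ on each block. Since $\|Q_t\|\le Ch_n/m$, the second bound in (B.4) follows.

The identity $(1+\kappa)\widehat M_t-\kappa\widehat M_{t-1}=\nabla f(\mathbf x_t)+\zeta_t$ gives

$$\begin{aligned}\mathbf p_t={}&\bigl[Q_t-\gamma_tD_t^{-1}+\kappa(Q_t-Q_{t+1})\bigr]\widehat M_t-\gamma_tD_t^{-1}(M_t-\widehat M_t)\\&+Q_t\bigl(\nabla f(\mathbf y_t)-\nabla f(\mathbf x_t)\bigr).\end{aligned}$$

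We bound the three terms over one block.

Each diagonal entry of $D_t^{-1}$ lies in $(0,1/\epsilon]$ and increases by at most $C/m$ per step. Its total variation on a block is therefore at most $C$. The learning rate is monotone, and $\|\widehat M_t\|\le C\sqrt m$. The norms of the first term thus sum to at most $Ch_n/\sqrt m$.

For $s\le t$, we have $D_{t,ii}\ge\epsilon+\beta_2^{(t-s)/2}|g_{s,i}|/\sqrt m$ and $|\xi_{s,i}^>|\le|g_{s,i}|+2$. Since $\beta_2\ge\beta_1$ for large $T$,

$$\|D_t^{-1}(M_t-\widehat M_t)\|\le\frac C{\sqrt m}+C\sqrt m\sum_{s\le t:\ \xi_s^>\ne0}\beta_1^{(t-s)/2}.$$

The norms of the second term therefore sum to at most $C\nu_n$.

By Cauchy–Schwarz, the norms of the third term sum to at most $C(h_n/\sqrt m)\nu_n\le C\nu_n$.

For (B.5), fix the left endpoint of $I$ and divide $\mathbf a_t$ by the running maximum of its norm, with $0/0=0$. The resulting martingale has increments at most $Ch_n/\sqrt m$ and total conditional variance at most $Ch_n^2/m$. Its partial sums are at most $C\nu_n$ by Freedman's inequality. Summation by parts restores the nondecreasing running maximum at the cost of a factor two. □

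#### B.5.2 Descent through arbitrary outliers

We twice use the following implication for nonnegative numbers:

$$\sqrt X\le\sqrt{X'}+p\quad\Longrightarrow\quad X\le X'+2p\sqrt X.\tag{B.6}$$

**Lemma B.5 (Descent).** *Suppose the steps $[a,b)$ lie in at most $k$ consecutive blocks, the last being block $n\le N$. Then*

$$\max_{a\le t\le b}f(\mathbf y_t)\le2f(\mathbf y_a)+Ck^2\nu_n^2,\tag{B.7}$$

$$\max_{a\le t\le b}\|\mathbf y_t-\mathbf y_a\|^2+\sum_{a\le t<b}\gamma_tf(\mathbf y_t)\le C\bigl(kh_nf(\mathbf y_a)+k^3\bigr).\tag{B.8}$$

*Proof.* Let $F$ be the maximum in (B.7), and write $\|\mathbf w\|_Q^2=\langle\mathbf w,Q\mathbf w\rangle$. Apply smoothness to the step without $\mathbf p_t$, and then use (B.6) to restore $\mathbf p_t$. Sum with (B.4) and (B.5), taking $\mathbf a_t=\nabla f(\mathbf y_t)$. For $a\le s\le b$, this gives

$$f(\mathbf y_s)+\sum_{a\le t<s}\|\nabla f(\mathbf y_t)\|_{Q_t}^2\le f(\mathbf y_a)+Ck\nu_n\sqrt F+Ck\nu_n^2.$$

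Young's inequality proves (B.7) and bounds the gradient sum by $C(f(\mathbf y_a)+k^2\nu_n^2)$. Cauchy–Schwarz now gives

$$\Bigl(\sum\|Q_t\nabla f(\mathbf y_t)\|\Bigr)^2\le Ckh_n\bigl(f(\mathbf y_a)+k^2\nu_n^2\bigr).$$

The noise and perturbations add at most $Ck\nu_n$ to the displacement, by (B.4) and by (B.5) applied to the coordinate vectors. Finally, $\sum\gamma_tf(\mathbf y_t)\le Ckh_nF$. These bounds and (B.3) give (B.8). □

#### B.5.3 Distortion and proximal estimates

For $0\le n<N$ and $nm\le t\le(n+2)m$, define predictable weights by

$$W_{nm}=\|D_{nm-1}\|,\qquad W_{t+1}=W_t\max\Bigl\{1,\max_i\frac{D_{t,ii}}{D_{t-1,ii}}\Bigr\}.$$

These weights restart for each $n$.

**Lemma B.6 (Distortion).** *There are random variables $Z_n\ge1$ with the following properties.*

1. *The weights started at block $n$ satisfy $W_{(n+2)m}\le CZ_n$.*
2. *For every integer $J\in[\ell^4,N]$ and every interval $I$ of at most $J$ indices, $\sum_{n\in I}\min\{Z_n,J/\ell^2\}\le CJ$.*
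3. *Any set of indices with $Z_n>N$ and pairwise distances at least $\ell^4$ has at most $C$ elements.*

*Proof.* Put

$$Y_n=\prod_{t\in\text{block }n}\Bigl(1+\frac{\|g_t\|^2}{m\epsilon^2}\Bigr),$$

with $Y_n=1$ for $n<0$. Since $\mathbb E[\|g_t\|^2\mid\mathscr F_{t-1}]\le4+\sigma^2$, we have $\mathbb E[Y_n\mid\mathscr F_{nm-1}]\le C$. By Markov's inequality, we may assume $Y_n\le T^C$ for all $n$.

For $V\ge\epsilon^2$, the derivative of $\log(\sqrt V+\epsilon)$ is at most that of $\frac12\log(V+\epsilon^2)$. An increase in $\log D_{t,ii}$ is therefore at most $\frac12\log(1+\|g_t\|^2/(m\epsilon^2))$ plus the increase in $\log\min\{D_{t,ii},2\epsilon\}$. The latter quantity has a range of length $\log2$ and decreases by at most $1/m$ per step. Its increases over two blocks sum to at most three. Hence

$$W_{(n+2)m}\le e^{3d}W_{nm}\sqrt{Y_nY_{n+1}}.$$

Unrolling $V_t$ gives $W_{nm}^2\le C\sum_{j\ge1}e^{1-j}Y_{n-j}$. For a suitable integer $j_0\le C\ell$, the terms with $j>j_0$ sum to at most one. Property 1 thus holds with

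$$Z_n^2=Y_nY_{n+1}\sum_{j=1}^{j_0}e^{1-j}Y_{n-j}.$$

The variable $Z_n$ is known at the end of block $n+1$. Its second moment, conditional on the history before block $n-j_0$, is at most $C$.

For property 2, split $I$ into residue classes modulo $j_0+2$. Apply the bound for nonnegative sums in each class, with $B=J/\ell^2$. The conditional means sum to at most $CJ$ over all classes. Each of the $\mathcal O(\ell)$ classes adds at most $CJ/\ell$.

For property 3, successive conditioning shows that $k$ given separated indices all have $Z_n>N$ with probability at most $(C/N^2)^k$. A union bound over their positions gives $(C/N)^k$. Since $N\ge cT^{1/7}$, a constant $k$ suffices. □

Let $\mathbf z_n$ be a point of smallest loss among the $\mathbf y_t$ in block $n$. Define

$$F_n=f(\mathbf z_n),\qquad L_n=\sum_{t\in\text{block }n}\gamma_tf(\mathbf y_t),\qquad P_n=h_n(F_n-F_{n+1})_++\nu_n^2.$$

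**Lemma B.7 (Approximate proximal step).** *For $0\le n<N$ and every $\mathbf w\in\mathbb R^d$,*

$$F_{n+1}\le f(\mathbf w)+\frac{CZ_n}{h_n}\bigl(\|\mathbf z_n-\mathbf w\|^2+\nu_n^2\bigr).\tag{B.9}$$

*Moreover,*

$$\|\mathbf z_{n+1}-\mathbf z_n\|^2\le CZ_nP_n,\qquad L_{n+1}\le Ch_nF_n+CZ_nP_n.\tag{B.10}$$

*Proof.* Write $\mathbf z_n=\mathbf y_a$ and $b=(n+2)m$. The matrices $B_t=D_{t-1}/W_t$ are predictable and nonincreasing. They satisfy

$$\frac c{Z_n}I\preceq B_t\preceq I,\qquad B_tQ_t=\frac{\gamma_t}{W_t}I,\qquad W_t\ge\epsilon.$$

Put $\Phi_t=\|\mathbf y_t-\mathbf w\|_{B_t}^2$ and $\Delta=\|\mathbf y_a-\mathbf w\|$. Expanding the square and using convexity and (B.6) gives

$$\begin{aligned}\Phi_{t+1}\le{}&\Phi_t-\frac{2\gamma_t}{W_t}\bigl(f(\mathbf y_t)-f(\mathbf w)\bigr)-2\langle B_t(\mathbf y_t-\mathbf w),Q_t\zeta_t\rangle\\&+\|Q_t(\nabla f(\mathbf y_t)+\zeta_t)\|^2+2\|\mathbf p_t\|\sqrt{\Phi_{t+1}}.\end{aligned}$$

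Apply (B.5) to the columns of $B_t$, and to $B_t(\mathbf y_t-\mathbf y_{a'})$ for $t\ge a'$, for every deterministic $a'$ in block $n$. This covers the random index $a$ and all $\mathbf w$ at once. The partial sums of the noise term have magnitude at most $C\nu_n(\Delta+\max_t\sqrt{\Phi_t})$.

Let $\underline f$ be any number that is at most $f(\mathbf w)$ and at most $f(\mathbf y_t)$ for all $t\in[a,b)$. Sum the preceding inequality and absorb the maximum by Young's inequality. Removing the weights gives

$$\max_{a\le t\le b}\|\mathbf y_t-\mathbf w\|^2+\sum_{a\le t<b}\gamma_t\bigl(f(\mathbf y_t)-\underline f\bigr)\le CZ_n\bigl[\Delta^2+h_n(f(\mathbf w)-\underline f)+\nu_n^2\bigr].$$

Taking $\mathbf w=\mathbf z_n$ and $\underline f=\min\{F_n,F_{n+1}\}$ proves (B.10).

For (B.9), we may assume $f(\mathbf w)\le F_n$, since otherwise $\mathbf z_n$ gives a smaller right side. We may also assume $f(\mathbf w)<F_{n+1}$, since otherwise the claim is immediate. Take $\underline f=f(\mathbf w)$ and keep only block $n+1$ in the sum. □

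### B.6 Growth of the distance to the minimizer

Put $K_n=1+\|\mathbf z_n\|^2+h_nF_n$ and $J_0=\lceil\ell^4\rceil$.

**Lemma B.8 (Growth between large distortions).** *Let $0\le s<s'\le N$, and suppose $Z_n\le N$ for $s+J_0\le n<s'$. Then*

$$K_{s'}+\sum_{s<n\le s'}L_n\le K_s\exp\bigl(C\ell^{d/(d+1)}\bigr).$$

*Proof.* Lemma B.5 handles the first $J_0$ transitions at the cost of a factor $\ell^C$. We may therefore assume $s'>s+J_0$.

**Approximate monotonicity.** Let $e_n=CZ_n\nu_n^2/h_n$ be the error in (B.9). Property 2 of Lemma B.6, with $J=N$, gives $\sum_{n:Z_n\le N}Z_n\le C\ell^2N$. By (B.3),

$$\sum_{s+J_0\le n<s'}e_n\le\frac{C\ell^4Nh_N}m\le\frac C{Nh_N}=:e_*.$$

Taking $\mathbf w=\mathbf z_n$ in (B.9) gives $F_{n+1}\le F_n+e_n$. Thus the increases of $F_n$ on this range sum to at most $e_*$.

**Motion in an epoch.** Set $J_k=2^kJ_0$ and $n_k=s+J_k$. Epoch $k$ consists of the transitions $n\to n+1$ with $n_k\le n<\min\{n_{k+1},s'\}$. There are $\mathcal O(\ell)$ epochs, and $h_n\asymp h_{n_k}$ in each. For $n_k\le s'$, define

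$$\tau_k=J_kh_{n_k},\qquad U_k=1+\sqrt{\tau_kF_{n_k}}.$$

We have $\tau_ke_*\le C$ and $J_k\nu_N\le C$. Approximate monotonicity therefore gives

$$h_nF_n\le\frac{CU_k^2}{J_k},\qquad\sum_{n\in\text{epoch }k}P_n\le\frac{CU_k^2}{J_k},\tag{B.11}$$

where the first bound also holds at the endpoint of the epoch.

For transitions with $Z_n\le J_k/\ell^2$, use (B.10). Their distortions sum to at most $CJ_k$. By Cauchy–Schwarz and (B.11), their total displacement is at most $CU_k$. Their total loss is at most $CU_k^2$.

There are at most $C\ell^2$ other transitions. For each of them, (B.8) gives

$$\|\mathbf z_{n+1}-\mathbf z_n\|^2+L_{n+1}\le C\left(\frac{U_k^2}{J_k}+1\right).$$

Since $J_k\ge\ell^4$, the whole epoch satisfies

$$\sum\|\mathbf z_{n+1}-\mathbf z_n\|\le C(U_k+\ell^2),\qquad\sum L_{n+1}\le C(U_k^2+\ell^2).\tag{B.12}$$

**Progress in a complete epoch.** Suppose $n_{k+1}\le s'$. Put

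$$F=F_{n_{k+1}},\qquad\mathcal S_k=\{f\le F/2\},\qquad\varrho_k=\max_{n_k\le n<n_{k+1}}\operatorname{dist}(\mathbf z_n,\mathcal S_k).$$

By property 2, at least $J_k/2$ transitions of the epoch have $Z_n\le C$. Number them $j=0,1,\dots$. At transition $j$, choose $\mathbf w$ in (B.9) by moving a fraction $\lambda_j=2/(j+2)$ from $\mathbf z_n$ toward its projection on $\mathcal S_k$. Convexity gives

$$F_{n+1}-\frac F2\le(1-\lambda_j)\Bigl(F_n-\frac F2\Bigr)+\frac{C\lambda_j^2\varrho_k^2}{h_{n_k}}+e_n.$$

At the other transitions, use $F_{n+1}\le F_n+e_n$. Multiply the numbered inequalities by $(j+1)(j+2)$ and telescope. Since $\lambda_0=1$, the initial value drops out, and we obtain $F/2\le C\varrho_k^2/\tau_k+e_*$. As $\tau_{k+1}\le C\tau_k$,

$$U_{k+1}\le C(\varrho_k+1).\tag{B.13}$$

If $F\le e_*$, we also have $U_{k+1}\le C$ directly.

**Packing.** Define

$$R_k=\max\Bigl\{\ell^3,\ U_0,\ \max_{n_0\le n\le\min\{n_k,s'\}}\|\mathbf z_n\|\Bigr\},\qquad\theta=\ell^{-1/(d+1)}.$$

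Lemma B.5 gives $R_0^2\le\ell^CK_s$, and (B.12) gives $R_1\le CR_0$. Since $0\in\mathcal S_k$, we have $\varrho_k\le R_{k+1}$. In particular, $U_k\le CR_k$ for every epoch.

Call a complete epoch *flat* if $F_{n_{k+1}}>e_*$ and $\varrho_k>\theta R_{k+1}$. Equations (B.12) and (B.13) imply

$$R_{k+2}\le\begin{cases}CR_{k+1},&\text{if epoch }k\text{ is flat},\\(1+C\theta)R_{k+1},&\text{otherwise}.\end{cases}\tag{B.14}$$

Consider flat epochs $k<k'$ with $R_{k'+1}\ge4R_{k+1}$. Let $\mathbf z$ and $\mathbf z'$ attain $\varrho_k$ and $\varrho_{k'}$. Approximate monotonicity gives $f(\mathbf z')\le2F_{n_{k+1}}$. Since $f(0)=0$, convexity places $(R_{k+1}/R_{k'+1})\mathbf z'$ in $\mathcal S_k$. Therefore

$$\left\|\frac{\mathbf z}{R_{k+1}}-\frac{\mathbf z'}{R_{k'+1}}\right\|>\theta.$$

Both rescaled points lie in the unit ball. That ball contains at most $(3/\theta)^d$ points with pairwise distances above $\theta$.

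Select the first flat epoch. Then repeatedly select the first flat epoch whose value $R_{k+1}$ is at least four times the last selected value. There are at most $(3/\theta)^d$ selections. If a selected value is $R$, every flat epoch from that selection until the next has $[R_{k+1},R_{k+2}]\subset[R,CR]$. These intervals have disjoint interiors, so together they add at most $C$ to $\log R_k$.

The other epochs add at most $C\theta\ell$ by (B.14). Hence

$$\log\frac{\max_kR_k}{R_0}\le C\bigl(1+\theta\ell+(3/\theta)^d\bigr)\le C\ell^{d/(d+1)}.$$

Combining this bound with $U_k\le CR_k$, (B.11), and (B.12) proves the lemma. □

### B.7 Completion of the upper bound

**Proof of Theorem B.3.** First suppose $\|\nabla f\|\le2$. Lemma B.5 gives $K_0+L_0\le C$.

Set $s_0=0$. Given $s_j<N$, let $s_{j+1}$ be the first $n\in[s_j+J_0,N)$ with $Z_n>N$, or $N$ if there is none. By property 3 of Lemma B.6, this sequence reaches $N$ after a bounded number of steps. Applying Lemma B.8 to each step gives

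$$\sum_{t<T}\gamma_tf(\mathbf y_t)\le\exp\bigl(C\ell^{d/(d+1)}\bigr).$$

We have $f(\mathbf x_t)\le2f(\mathbf y_t)+\|\mathbf x_t-\mathbf y_t\|^2$. By (B.3) and (B.4), $\sum_t\gamma_t\|\mathbf x_t-\mathbf y_t\|^2\le C$. Dividing by $\Gamma_T\asymp T^{r(q)}/\ell^2$ and applying Jensen's inequality proves the claimed bound.

On the same event, (B.7) over the whole run gives $f(\mathbf y_t)\le2f(\mathbf x_0)+o(1)\le1+o(1)$. Since $\|\mathbf x_t-\mathbf y_t\|=o(1)$,

$$f(\mathbf x_t)<2\qquad(0\le t\le T).\tag{B.15}$$

Now let $f$ be any objective satisfying Assumptions 1 and 2, translated as above. Define

$$\tilde f(\mathbf x)=\inf_{\mathbf w}\bigl\{f(\mathbf w)+2\|\mathbf x-\mathbf w\|\bigr\}.$$

Its convex conjugate is the conjugate of $f$ restricted to the ball of radius two, so it is $1$-strongly convex. Thus $\tilde f$ is convex, and its gradient is $1$-Lipschitz and bounded by two. Also $0\le\tilde f\le f$, so $\tilde f$ is minimized at the origin.

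If $\tilde f(\mathbf x)<2$, then $\|\nabla\tilde f(\mathbf x)\|<2$. The restriction in the conjugate is then inactive, so $f$ and $\tilde f$ have the same value and gradient at $\mathbf x$.

Run Adam on $\tilde f$ with the noise sequence $(\xi_t)$ of the original run. This run is adapted to the same filtration and satisfies Assumption 3. With probability at least $1-T^{-u}$, it satisfies both the claimed bound and (B.15). On that event, induction on $t$ shows that the two runs and their losses coincide. This proves the theorem for $f$. □
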